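\documentclass[10pt]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VED}{\mathrm{VED}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Tight Bounds for Evacuation along Virtually Edge-Disjoint Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A simple way to evacuate a building is to give every route a fixed share of each corridor on it, and to send people along all routes at constant rates. Mishra, Mazumdar and Pal call such routes \emph{virtually edge-disjoint}. They use them in their planner SSEP for one source and one sink, and ask for an extension to several sources. With one source, the best plan of this kind is optimal. With several sources and divisible shares, it takes at most twice the optimal time, by a theorem of Fleischer and Skutella.

We show that the factor $2$ is tight even when there is only one exit. For directed networks with $k$ sources and one sink, in continuous time and with divisible shares, the worst-case ratio between the best such plan and the optimum lies between $2-50/k$ and $2-1/(2k-1)$. For two sources it is exactly $1.4659\ldots$, the root of $(\rho-1)(1+\ln\frac{\rho}{\rho-1})=1$. Both lower bounds hold on acyclic networks with unit capacities. They carry over to discrete time, and they apply however the routes and shares are chosen.
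\end{abstract}

\section{Introduction}
An evacuation plan tells the occupants of a building which way to go and when to start. Each corridor takes some time to cross and admits only a limited number of people per unit time. The aim is to bring the last person to an exit as early as possible. An optimal plan may hand a corridor over from one group to another at precisely chosen moments, and this is hard to arrange in an emergency.

Mishra, Mazumdar and Pal \cite{mmp} use plans that need no such coordination. Their algorithm SSEP divides the capacity of every corridor among the routes, once and for all. The routes then behave as if they were edge-disjoint, and the evacuation time has a closed formula. SSEP handles one source and one sink. One of their open problems is to extend it to multiple sources and sinks, and to compare the extension with the Capacity Constrained Route Planner (CCRP) \cite{lu}.

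In this paper, we determine how good an extension can be if it keeps this form of plan. Let $\rho_k$ be the worst-case ratio between the evacuation time of the \emph{best} plan with fixed shares and the optimal evacuation time. The worst case is over directed networks with at most $k$ sources and one sink. Time is continuous and shares may be fractional. Our main result (Theorems \ref{thm:lower} and \ref{thm:upper}) is
\[
2-\frac{50}{k}\;\le\;\rho_k\;\le\;2-\frac{1}{2k-1}.
\]
We also prove that $\rho_2=1.4659\ldots$ (Theorem \ref{thm:two}).

The obvious bad example, in which rooms at different distances share one door, does not come close to $2$. Whenever every source has only one route, the ratio is below $\mathrm e/(\mathrm e-1)\approx1.582$ (Theorem \ref{thm:tree}). Our construction instead uses groups of very different sizes. A small group must choose between a slow route and a fast route that obstructs many routes of a much larger group.

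\section{Related Work}
The evacuation problem is the single sink case of the \emph{quickest transshipment problem}. Skutella \cite{skutella} gives a recent survey. In that literature, a plan with fixed shares is called a \emph{temporally repeated flow}.

Ford and Fulkerson \cite{ff} introduced temporally repeated flows and proved that they are optimal for one source and one sink. In our notation, $\rho_1=1$. Hoppe and Tardos \cite{ht} solved the quickest transshipment problem exactly in polynomial time. Their solutions have a more complicated structure, and it is well known that temporally repeated flows are not optimal in general \cite{skutella}.

Lu et al.\ \cite{lu} proposed CCRP, which repeatedly books the earliest available arrival and records reservations for every time step. Min and Neupane \cite{min} avoid these records by using edge-disjoint paths. If the paths have capacities $C_i$ and transit times $T_i$, and all of them are used, then $p$ people need the \emph{combined evacuation time}
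\begin{equation}\label{eq:cet}
\left\lceil\frac{p+\sum_iC_iT_i}{\sum_iC_i}\right\rceil-1 .
\end{equation}
Mishra et al.\ \cite{mmp} observed that the paths may overlap, provided that every edge can hold the sum of their capacities. SSEP picks such paths greedily. Our lower bounds do not depend on that greedy rule.

The closest earlier result is due to Fleischer and Skutella \cite{fs}. They average an optimal flow over time and repeat the resulting static flow. This loses a factor of at most $2$, even with many commodities, so $\rho_k\le2$. They show that their analysis is tight for commodities with separate destinations. Gro{\ss} and Skutella \cite{gs} proved that, for such commodities, merely forbidding waiting at intermediate nodes can cost a factor approaching $2$. These examples prescribe who must go where. In an evacuation everybody has the same destination, and waiting at intermediate nodes is never needed \cite{ht,skutella}. To our knowledge, it was not known whether the factor $2$ is tight in this case. Our upper bound for $k$ sources refines the averaging argument of \cite{fs}.

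\section{Problem Definition and Model}
A building is a directed graph $G=(V,E)$, possibly with parallel edges. Edge $e$ has a capacity $c(e)>0$ and a travel time $d(e)\ge0$. There are sources $s_1,\dots,s_k$, holding $p_1,\dots,p_k>0$ people, and a sink $t$ that is reachable from every source. Several exits that are open to everybody can be merged into one sink. As usual, we assume that no edge enters a source or leaves $t$. Nodes have no capacity limit.

Time is continuous and people are treated as a divisible flow. People may enter $e$ at rate at most $c(e)$, and they reach its head $d(e)$ time units later. They may wait at nodes. We write $\OPT$ for the least time by which everybody can reach $t$.

Let $\cP_i$ be the set of paths from $s_i$ to $t$. The \emph{transit time} of a path is $T(P)=\sum_{e\in P}d(e)$. For any other function $y$ on the edges, $y(P)=\sum_{e\in P}y(e)$. We write $z^+=\max(z,0)$.

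\begin{definition}
A \emph{static flow} gives a share $x_P\ge0$ to every source-sink path, such that $\sum_{P\ni e}x_P\le c(e)$ for every edge $e$. The paths with their shares are called \emph{virtually edge-disjoint}.
\end{definition}

A path that is confined to its share can deliver $x_P(\theta-T(P))^+$ people by time $\theta$, and no more.

\begin{definition}
$\VED$ is the least $\theta$ for which some static flow satisfies
\begin{equation}\label{eq:ved}
\sum_{P\in\cP_i}x_P\,(\theta-T(P))^+\ge p_i\qquad(1\le i\le k).
\end{equation}
The number $\rho_k$ is the supremum of $\VED/\OPT$ over all instances with at most $k$ sources.
\end{definition}

Multiplying all travel times and populations by a constant multiplies both $\OPT$ and $\VED$ by that constant. So we may assume $\OPT=1$ when proving upper bounds.

\begin{remark}\label{rem:discrete}
The model of \cite{mmp} has integer data and discrete time. There, virtually edge-disjoint paths can finish by step $\theta-1$ only if (\ref{eq:ved}) holds; this is the origin of formula (\ref{eq:cet}). All our examples have unit capacities and rational data. Scale one of them by a large integer $Q$ that clears all denominators. Integrating an optimal plan over unit time intervals gives a flow in the time-expanded graph. By flow integrality, some discrete plan with indivisible people finishes by step $\lceil Q\cdot\OPT\rceil-1$. Virtually edge-disjoint paths cannot finish before step $Q\cdot\VED-1$, even with fractional shares. Hence our lower bounds on the worst-case ratio hold in that model too.
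\end{remark}

For a set $S$ of sources, let $p(S)$ be its population. Let $o_\theta(S)$ be the largest number of people who can reach $t$ by time $\theta$ when the sources in $S$ have unlimited populations and the others are empty. We abbreviate $o_1$ to $o$. We use four known results. The first three are also presented in \cite{skutella}.
\begin{description}
\item[(F1)] $o_\theta(S)$ is the maximum of $\sum_Px_P(\theta-T(P))$ over static flows whose paths start in $S$ (Ford and Fulkerson \cite{ff}).
\item[(F2)] $\OPT\le\theta$ if and only if $p(S)\le o_\theta(S)$ for every set $S$ of sources (Klinz; see \cite{ht}).
\item[(F3)] Order the sources arbitrarily, and let $S_j$ consist of the first $j$. If the $j$-th source holds $o(S_j)-o(S_{j-1})$ people for every $j$, then everybody can be evacuated by time $1$ (lexicographically maximum flows over time \cite{ht}).
\item[(F4)] If everybody can be evacuated by time $1$, then some static flow uses only paths with $T(P)\le1$ and has $\sum_{P\in\cP_i}x_P=p_i$ for all $i$ (Fleischer and Skutella \cite{fs}).
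\end{description}

\section{The Multiple Source Single Sink Problem}
We first settle the case in which there is no choice of routes. Then we describe a certificate for lower bounds on $\VED$, and use it to find the order of $2-\rho_k$.

\subsection{Limitation of Fixed Shares when Routes Are Unique}
\begin{theorem}\label{thm:tree}
Among instances with at most $k$ sources, each having exactly one path to $t$, the largest value of $\VED/\OPT$ is
\[
\beta_k=\frac1{1-(1-1/k)^k}<\frac{\mathrm e}{\mathrm e-1}.
\]
\end{theorem}
\begin{proof}
The case $k=1$ follows from (F1). Let $k\ge2$ and $\OPT=1$. Give the path of $s_j$, with transit time $T_j<1$, the share $p_j/(\beta_k-T_j)$. We check the capacity of an edge $e$. Number the sources that use $e$ so that $T_1\ge\dots\ge T_h$. Put $z_0=\beta_k-1$, $z_j=\beta_k-T_j$ for $1\le j\le h$, and $z_j=z_h$ for $h<j\le k$. By (F1) and (F2), $p_1+\dots+p_j\le c(e)(z_j-z_0)$ for $j\le h$. As $1/z_j$ is non-increasing, summation by parts and the AM--GM inequality give
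\[
\sum_{j=1}^h\frac{p_j}{z_j}\le c(e)\sum_{j=1}^k\Bigl(1-\frac{z_{j-1}}{z_j}\Bigr)\le c(e)\,k\Bigl(1-\Bigl(\frac{\beta_k-1}{\beta_k}\Bigr)^{1/k}\Bigr)=c(e).
\]

For tightness, put $z_j=\beta_k(1-1/k)^{k-j}$ and $p_j=z_j-z_{j-1}=z_j/k$. Join $s_j$ to a node $v$ by an edge of travel time $\beta_k-z_j$, and join $v$ to $t$ by an edge of travel time $0$. All capacities are $1$. If every source sends at rate $1$ from time $0$, the arrival intervals at $v$ partition $[0,1)$. So $\OPT\le1$. To finish before time $\beta_k$ with fixed shares, every source needs more than $1/k$ of the last edge, which is impossible. \qed
\end{proof}

\begin{remark}
For $k=2$, the scaled example has $2Q$ people at distance $0$ and $Q$ people at distance $2Q$. CCRP books one arrival in each step and finishes at step $3Q-1$. Virtually edge-disjoint paths cannot finish before step $4Q-1$. So no extension of SSEP that keeps fixed shares can always match CCRP, even for two sources.
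\end{remark}

\subsection{An Observation on Tolls}
\begin{definition}
Let $R>0$. Weights $\lambda_i\ge0$ on the sources and tolls $y(e)\ge0$ on the edges are \emph{$R$-admissible} if
\[
y(P)\ge\lambda_i\,(R-T(P))\qquad\text{for all $i$ and all $P\in\cP_i$}.
\]
Their \emph{cost} is $U=\sum_ec(e)y(e)$.
\end{definition}

Every static flow satisfies
\begin{equation}\label{eq:toll}
\sum_Px_P\,y(P)\le U.
\end{equation}

\begin{lemma}\label{lem:cert}
\begin{enumerate}
\item If $\VED>R$, then there are $R$-admissible weights and tolls with $U<\sum_i\lambda_ip_i$.
\item For any $R$-admissible weights and tolls with $U>0$,
\[
\VED\ge R\cdot\min\Bigl(1,\ \frac1U\sum_i\lambda_ip_i\Bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is Farkas' lemma, applied to the capacity constraints together with (\ref{eq:ved}) for $\theta=R$. For part 2, suppose that $\theta=\VED\le R$. Then $(\theta-T(P))^+\le\frac\theta R(R-T(P))^+$ for every path. Multiply (\ref{eq:ved}) by $\lambda_i$, sum over $i$ and use (\ref{eq:toll}). This gives $\sum_i\lambda_ip_i\le\frac\theta RU$. \qed
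\end{proof}

\subsection{Our Construction for $k$ Sources}\label{sec:construction}
The network is a long row of unit capacity \emph{doors}, placed along the interval $[0,1]$, with the exit at $0$. The sources are divided into \emph{tiers} $r=0,1,\dots$. Later tiers enter closer to the exit, and the populations of tier $r$ carry a factor $M^r$, for a large integer $M$. A \emph{corridor} of tier $r$ advances by $M^r$ doors. So these corridors form $M^r$ disjoint lanes, and a route along the corridors of an earlier tier cuts across many lanes. Corridors of later tiers are slower. The time needed to reach the exit from position $x$ along corridors of tier $r$ will be $F_r(x)$.

We first define the functions $F_r$ and the entry points, which do not depend on $M$. Fix $k>50$ and put
\[
w_r=\Bigl(\frac{16}{25}\Bigr)^r,\qquad a_r=\frac5k\Bigl(\frac54\Bigr)^r .
\]
These are chosen so that
\begin{equation}\label{eq:sums}
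\sum_{r\ge0}\frac1{a_r}=k,\qquad\sum_{r\ge0}a_rw_r=\frac{25}k .
\end{equation}
Let $N$ be the least index with $a_N\ge1$. Start with $F_0=0$ on $[0,1]$. For $r=0,\dots,N-1$, given $F_r$ on $[0,w_r]$, carry out the following steps.
\begin{enumerate}
\item Let $J_r$ be the number of integers $j\ge1$ with $ja_r<1-F_r(w_{r+1})$.
\item For $1\le j\le J_r$, let $B_{r,j}=\max\{x\in[0,w_r]:F_r(x)\le1-ja_r\}$.
\item Put $A_{r,J_r}=w_{r+1}$. For $j=J_r,\dots,1$, put
\[
\ell_{r,j}=B_{r,j}-A_{r,j},\qquad A_{r,j-1}=A_{r,j}-a_r\ell_{r,j}.
\]
\item Let $K_r$ be the function on $[0,w_{r+1}]$ that is zero on $[0,A_{r,0}]$, has the value $ja_r$ at $A_{r,j}$, and is linear between these points.
\item Put $F_{r+1}=F_r+K_r$ on $[0,w_{r+1}]$.
\end{enumerate}

\begin{lemma}\label{lem:shape}
These steps are well defined. Every $F_r$ is continuous, piecewise linear and non-decreasing, with $F_r(0)=0$ and $F_r<1$. Moreover $A_{r,0}>0$, $B_{r,j}>w_{r+1}$ and $0<\ell_{r,j}\le1$. The function $K_r$ is convex and non-decreasing, with slope $1/\ell_{r,j}$ on $[A_{r,j-1},A_{r,j}]$.
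\end{lemma}
\begin{proof}
Assume the claims about $F_r$, and drop the index $r$ from $a,J,A,B,\ell$. For $1\le j\le J$ we have $F_r(w_{r+1})<1-ja$. By continuity, $w_r\ge B_1\ge\dots\ge B_J>w_{r+1}$. Going down from $j=J$, we get $\ell_j>0$ and $A_{j-1}<A_j\le w_{r+1}$. Hence $\ell_1\ge\dots\ge\ell_J$, which gives convexity.

Since $\ell_j\le w_r-A_j$, we have $w_r-A_{j-1}\le(1+a)(w_r-A_j)$. As $Ja<1$,
\[
w_r-A_0\le\mathrm e\,(w_r-w_{r+1})=\frac{9\mathrm e}{25}\,w_r<w_r .
\]
So $A_0>0$, and therefore $\ell_j\le1$. Finally, the largest value of $F_{r+1}$ is $F_r(w_{r+1})+Ja<1$. \qed
\end{proof}

The next lemma is the reason for the recursion. Each tier uses up part of the area above the graph of $F_r$, and very little of this area is wasted.

\begin{lemma}\label{lem:area}
The sum $\Lambda=\sum_{r<N}\sum_{j=1}^{J_r}a_r\ell_{r,j}$ satisfies $\Lambda>1-25/k$.
\end{lemma}
\begin{proof}
Let $\Phi_r=\int_0^{w_r}(1-F_r(x))\,dx$. Then $\Phi_0=1$, $\Phi_N\le w_N\le a_Nw_N$, and
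\[
\Phi_r-\Phi_{r+1}=\int_{w_{r+1}}^{w_r}(1-F_r(x))\,dx+\int_0^{w_{r+1}}K_r(x)\,dx .
\]
For $x\in[w_{r+1},w_r]$, we have $B_{r,j}\ge x$ exactly when $ja_r\le1-F_r(x)$. Also $1-F_r(x)\le(J_r+1)a_r$, by step 1. Hence
\[
1-F_r(x)\le a_r\bigl(1+|\{1\le j\le J_r:B_{r,j}\ge x\}|\bigr).
\]
For $x\in[0,w_{r+1}]$, step 4 gives
\[
K_r(x)\le a_r\bigl(1+|\{1\le j\le J_r:A_{r,j}\le x\}|\bigr).
\]
Integrating the two bounds, we obtain
\[
\Phi_r-\Phi_{r+1}\le a_rw_r+a_r\sum_j(B_{r,j}-A_{r,j})=a_rw_r+a_r\sum_j\ell_{r,j}.
\]
Summing over $r<N$ gives $1\le\Lambda+\sum_{r\le N}a_rw_r$. Now use (\ref{eq:sums}). \qed
\end{proof}

We can now build the network. Let $\sigma$ be an upper bound on the slopes of $F_0,\dots,F_N$. Choose integers $M\ge\sigma+2$ and $L\ge M^N/w_N$. All edges have capacity $1$.
\begin{itemize}
\item \textbf{Doors.} For $z=1,\dots,L$ there is an edge $(u_z,v_z)$ of travel time $0$. Its \emph{position} is $z/L$. The sink is $t=u_0$, at position $0$.
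\item \textbf{Corridors.} For every $r<N$ and every $z$ with $1\le z\le Lw_r$, there is an edge of tier $r$ from $v_z$ to $u_{z'}$, where $z'=(z-M^r)^+$. Its travel time is $F_r(z/L)-F_r(z'/L)$.
\item \textbf{Sources.} For every $r<N$ and $1\le j\le J_r$, a source $s_{r,j}$ holds $a_rM^r$ people. For each of the $M^r$ largest integers $z\le LB_{r,j}$, it has an \emph{entry edge} to $u_z$ of travel time $1-ja_r-F_r(z/L)$.
\end{itemize}
The integers $z$ in the last item are positive, by the choice of $L$. The entry edges have non-negative travel times, by step 2. The network is acyclic and its data are rational. Since $J_r<1/a_r$, equation (\ref{eq:sums}) shows that it has fewer than $k$ sources.

\subsection{Analysis of the Construction}
\begin{lemma}\label{lem:opt}
In this network, $\OPT\le1+\frac1{M-1}$.
\end{lemma}
\begin{proof}
Let $\theta=1+\frac1{M-1}$. Take a non-empty set $S$ of sources, and let $s_{r,j}$ be its member with the lexicographically largest pair $(r,j)$. Tier $q$ holds $J_qa_qM^q<M^q$ people, so
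\[
p(S)\le ja_rM^r+\sum_{q<r}M^q\le M^r\Bigl(ja_r+\frac1{M-1}\Bigr).
\]
Start from each of the $M^r$ entry edges of $s_{r,j}$, and follow corridors of tier $r$ to the sink. These paths use doors in different residue classes modulo $M^r$, so they are edge-disjoint. On each of them the travel times telescope to $1-ja_r$. By (F1), $o_\theta(S)\ge M^r(\theta-1+ja_r)\ge p(S)$. Now apply (F2). \qed
\end{proof}

\begin{lemma}\label{lem:admissible}
Put a toll of $1/L$ on every door and every entry edge, and no toll on the corridors. Give $s_{r,j}$ the weight $\ell_{r,j}/M^r$. These weights and tolls are $2$-admissible.
\end{lemma}
\begin{proof}
Fix $s_{r,j}$, and write $a,A,B,\ell$ for $a_r,A_{r,j},B_{r,j},\ell_{r,j}$. Let $\kappa=M^r/(L\ell)$, which is one toll divided by the weight of this source. Define the \emph{price} of an edge as its travel time, plus $\kappa$ if it has a toll. We must show that every path from $s_{r,j}$ to $t$ has price at least $2$.

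On $[0,w_r]$ define
\[
H(x)=\begin{cases}K_r(x)&\text{if }x\le A,\\ ja+(x-A)/\ell&\text{if }x\ge A,\end{cases}
\qquad\quad\Psi=F_r+H .
\]
By Lemma \ref{lem:shape}, the slope of $H$ is at most $1/\ell$ everywhere. On $[0,w_{r+1}]$ it is also at most the slope of $K_r$. Moreover $H(B)=ja+1$ and $\Psi(0)=0$.

After its entry edge, the path is a sequence of \emph{moves}, all within $[0,B]$. A move consists of a door at some position $x$, followed by a corridor of some tier $q$ to a position $x'$. Here $0<x-x'\le M^q/L$ and $x\le w_q$. For a function $F$, write $\Delta F=F(x)-F(x')$. The price of the move is $\kappa+\Delta F_q$. We claim that it is at least $\Delta\Psi$.

\textbf{Case 1:} ($q=r$) We have $\Delta H\le M^r/(L\ell)=\kappa$. So $\Delta\Psi\le\Delta F_r+\kappa$.

\textbf{Case 2:} ($q>r$) Now $x\le w_{r+1}$, so $\Delta H\le\Delta K_r$ and $\Delta\Psi\le\Delta F_{r+1}$. The function $F_q-F_{r+1}=\sum_{r<i<q}K_i$ is non-decreasing on $[0,w_q]$. Hence $\Delta\Psi\le\Delta F_q$.

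\textbf{Case 3:} ($q<r$) Since $\ell\le1$ and $M\ge\sigma+1$,
\[
\Delta\Psi\le\Bigl(\sigma+\frac1\ell\Bigr)\frac{M^{r-1}}L\le\frac{(\sigma+1)M^{r-1}}{L\ell}\le\kappa .
\]

This proves the claim. If the first door of the path has position $x_1$, then the moves together have price at least $\Psi(x_1)$. The entry edge has price $\kappa+1-ja-F_r(x_1)$. As $B-x_1\le M^r/L$, we have $H(x_1)\ge H(B)-\kappa$. So the price of the path is at least
\[
\kappa+1-ja+H(x_1)\ge1-ja+H(B)=2 ,
\]
as required. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every $k\ge1$, there is an acyclic network with unit capacities, one sink and at most $k$ sources, in which $\VED\ge(2-50/k)\,\OPT$.
\end{theorem}
\begin{proof}
For $k\le50$ a single edge will do. For $k>50$, take the network of Section \ref{sec:construction}. The tolls of Lemma \ref{lem:admissible} have cost $U\le1+kM^N/L$. The weighted sum of the populations is $\Lambda$. By Lemmas \ref{lem:cert} and \ref{lem:opt},
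\[
\frac{\VED}{\OPT}\ge2\Bigl(1-\frac1M\Bigr)\min\Bigl(1,\frac{\Lambda}{1+kM^N/L}\Bigr).
\]
The numbers $\Lambda$ and $N$ do not depend on $M$ or $L$, and $\min(1,\Lambda)>1-25/k$ by Lemma \ref{lem:area}. Choose first $M$ and then $L$ large enough. \qed
\end{proof}

\subsection{A Matching Upper Bound}
The averaging argument of \cite{fs} uses only the fact that every path has transit time at most $\OPT$. But people cannot all leave a source at once, and those who leave late must take shorter paths. The next lemma measures this gain.

Assume $\OPT=1$, and number the sources so that the given weights satisfy $\lambda_1\ge\dots\ge\lambda_k\ge\lambda_{k+1}:=0$. Put $S_j=\{s_1,\dots,s_j\}$ and $b_j=o(S_j)-o(S_{j-1})$. By (F2) and summation by parts,
\begin{equation}\label{eq:abel}
\sum_j\lambda_jp_j\le\sum_j(\lambda_j-\lambda_{j+1})\,o(S_j)=\sum_j\lambda_jb_j .
\end{equation}
Let $x^j$ be a static flow that attains $o(S_j)$ in (F1), and let $f_j=\sum_Px^j_P$. Note that $f_j\ge o(S_j)\ge b_j\ge0$ and $o(S_j)\ge p_1>0$.

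\begin{lemma}\label{lem:gain}
If $\alpha\ge0$ and the weights and tolls are $(1+\alpha)$-admissible, then
\begin{enumerate}
\item $U\ge\lambda_j(b_j+\alpha f_j)$ for every $j$, and
\item $U\ge\sum_j\lambda_j\bigl(\alpha b_j+b_j^2/(2f_j)\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every path from $S_j$ has $y(P)\ge\lambda_j(1+\alpha-T(P))$, because tolls are non-negative and the weights are sorted. Applying (\ref{eq:toll}) to $x^j$ gives $U\ge\lambda_j(o(S_j)+\alpha f_j)$. This proves part 1.

For part 2, fix an integer $L\ge1$. For every $j$ and $l=0,\dots,L$, add a new source $s_j^l$ with an edge to $s_j$ of travel time $l/L$ and capacity $\sum_{e\in E}c(e)$. The old sources become ordinary nodes. Order the new sources by increasing $j$, and for equal $j$ by decreasing $l$. Let $S_j^l$ be the initial segment that ends with $s_j^l$.

By (F1), $o(S_j^0)=o(S_j)$. Now extend the paths of $x^j$ backwards: from $s_j$ to $s_j^l$, and from $s_i$ to $s_i^0$ for $i<j$. Then (F1) gives $o(S_j^l)\ge o(S_j)-f_jl/L$. Let $b_j^l\ge0$ be the populations that (F3) assigns to the new sources. They satisfy
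\[
\sum_{l=0}^Lb_j^l=b_j,\qquad\sum_{l'\ge l}b_j^{l'}=o(S_j^l)-o(S_{j-1})\ge\Bigl(b_j-\frac{f_jl}L\Bigr)^+ .
\]
Apply (F4) to these populations, and delete the first edge of every path. We get a static flow in $G$. The paths that came from $s_j^l$ have total share $b_j^l$ and transit time at most $1-l/L$. So each of them has toll at least $\lambda_j(\alpha+l/L)$. By (\ref{eq:toll}),
\[
U\ge\sum_j\lambda_j\sum_{l=0}^Lb_j^l\Bigl(\alpha+\frac lL\Bigr)\ge\sum_j\lambda_j\Bigl(\alpha b_j+\frac1L\sum_{l=1}^L\Bigl(b_j-\frac{f_jl}L\Bigr)^+\Bigr).
\]
As $L\to\infty$, the inner average tends to $\int_0^1(b_j-f_j\xi)^+d\xi$. This equals $b_j^2/(2f_j)$, because $b_j\le f_j$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Every instance with $k$ sources and one sink satisfies
\[
\VED\le\Bigl(2-\frac1{2k-1}\Bigr)\OPT .
\]
Together with Theorem \ref{thm:lower}, this gives $\rho_k=2-\Theta(1/k)$.
\end{theorem}
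\begin{proof}
The case $k=1$ follows from (F1). Let $k\ge2$, $\OPT=1$ and $\alpha=\frac{2k-2}{2k-1}$. Suppose that $\VED>1+\alpha$. By Lemma \ref{lem:cert} and (\ref{eq:abel}), there are $(1+\alpha)$-admissible weights and tolls with $U<W$, where $W=\sum_j\lambda_jb_j$.

Summing part 1 of Lemma \ref{lem:gain} over $j$ gives $\alpha\sum_j\lambda_jf_j\le kU-W\le(k-1)W$. By the Cauchy--Schwarz inequality,
\[
\sum_j\frac{\lambda_jb_j^2}{f_j}\ge\frac{W^2}{\sum_j\lambda_jf_j}\ge\frac{\alpha W}{k-1}.
\]
Part 2 now gives $U\ge\alpha W\bigl(1+\frac1{2k-2}\bigr)=W$, contradicting $U<W$. \qed
\end{proof}

\begin{remark}
For a given $\theta$, condition (\ref{eq:ved}) can be tested by a linear program of polynomial size. Take one static $s_i$--$t$ flow $x^i$ in edge variables for each source, with value $|x^i|$. Require $\sum_ix^i(e)\le c(e)$ and $\theta|x^i|-\sum_ed(e)x^i(e)\ge p_i$. Decomposing a solution, and discarding cycles and paths longer than $\theta$, gives the shares. So $\VED$ can be approximated by binary search.
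\end{remark}

\section{The Two Source Problem}
For two sources, the results above give $4/3\le\rho_2\le5/3$. We now find the exact value. Let $\rho^*=1.4659\ldots$ be the solution in $(1,2)$ of
\begin{equation}\label{eq:rho}
(\rho-1)\Bigl(1+\ln\frac\rho{\rho-1}\Bigr)=1 .
\end{equation}
It is unique because the left side is increasing. Throughout this section, $\alpha=\rho^*-1$.

\subsection{Lower bound for two sources}
In the example, one source must pass through a row of doors in series, while the other can use the same doors in parallel.

\begin{lemma}\label{lem:twolower}
For every $\varepsilon>0$, there is an acyclic network with unit capacities, two sources and one sink, in which $\VED\ge(\rho^*-\varepsilon)\OPT$.
\end{lemma}
\begin{proof}
Let $M$ be a large integer. Put
\[
L=\Bigl\lfloor M\ln\frac{\rho^*}\alpha\Bigr\rfloor,\qquad R=\frac1{1-(1-1/M)^L},\qquad z_i=R\Bigl(1-\frac1M\Bigr)^{L-i}
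\]
for $0\le i\le L$. Then $z_0=R-1$, $z_L=R$ and $z_i-z_{i-1}=z_i/M$. Also $R\to\rho^*$ as $M\to\infty$.

The network has an edge $(s_1,v_0)$ and, for $1\le i\le L$, edges $(v_{i-1},u_i)$, $(s_2,u_i)$, $(u_i,v_i)$ and $(v_i,t)$. The edge $(v_i,t)$ has travel time $R-z_i$. All other travel times are $0$, and all capacities are $1$.

The path from $s_1$ through $v_L$ has transit time $0$, so $o(\{s_1\})\ge1$. The $L$ paths $s_2,u_i,v_i,t$ are edge-disjoint, so
\[
o(\{s_2\})\ge\sum_{i=1}^L(z_i-z_0)=M-L(R-1).
\]
Let $p_1=1$ and $p_2=M-L(R-1)-1$. By (\ref{eq:rho}), $p_2/M\to1-\alpha\ln(\rho^*/\alpha)=\alpha$. In particular $p_2>0$ for large $M$. By (F2), $\OPT\le1$.

Put the toll $z_0$ on $(s_1,v_0)$, the toll $z_i/M$ on $(u_i,v_i)$, and no toll elsewhere. The cost is $U=R$. A path $P$ that ends with $(v_i,t)$ has $R-T(P)=z_i$. It pays exactly $z_i$ if it starts at $s_1$, and at least $z_i/M$ if it starts at $s_2$. So these tolls are $R$-admissible with the weights $\lambda_1=1$ and $\lambda_2=1/M$. Both $U$ and $p_1+p_2/M$ tend to $\rho^*$, and the claim follows from Lemma \ref{lem:cert}. \qed
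\end{proof}

\subsection{Upper bound for two sources}
We split any given tolls into two parts. One part bounds $o(\{s_1\})$ and the other bounds $o(\{s_1,s_2\})$.

\begin{lemma}\label{lem:twoupper}
Every instance with two sources and one sink has $\VED\le\rho^*\,\OPT$.
\end{lemma}
\begin{proof}
Let $\OPT=1$ and suppose that $\VED>\rho^*$. By Lemma \ref{lem:cert} and (\ref{eq:abel}), after renumbering and scaling, there are $\rho^*$-admissible weights $\lambda_1=1$, $\lambda_2=\mu\in[0,1]$ and tolls $y$ with
\begin{equation}\label{eq:contra}
U<(1-\mu)\,o(S_1)+\mu\,o(S_2).
\end{equation}
We use the following consequence of (F1). If $y'\ge0$ and $T(P)+y'(P)\ge1$ for all paths from $S$ to $t$, then $o(S)\le\sum_ec(e)y'(e)$. For $\mu=0$, this contradicts (\ref{eq:contra}) with $y'=y$. So let $\mu>0$.

For a node $v$, let $g_v$ and $h_v$ be its distances to $t$ under the edge lengths $d+y$ and $d+y/\mu$ respectively, both truncated at $\rho^*$. The point $(g_v,h_v)$ lies in the triangle $0\le g\le h\le\rho^*$. It is $(0,0)$ for the sink. By admissibility, $g_{s_1}=h_{s_1}=h_{s_2}=\rho^*$.

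Let $\gamma(g)=\alpha/(\rho^*-g)$ for $g\le1$, and $\gamma(g)=1$ for $g\ge1$. This function is continuous and has values in $[0,1]$. On the triangle define
\[
\pi_1(g,h)=\int_0^g\gamma(\xi)\,d\xi,\qquad\pi_2(g,h)=1-(1-\gamma(g))(\rho^*-h).
\]
Write $\pi_i(v)$ for $\pi_i(g_v,h_v)$. Then $\pi_1(t)=\pi_2(t)=0$ and $\pi_2(s_1)=\pi_2(s_2)=1$. By (\ref{eq:rho}), $\pi_1(s_1)=\alpha\ln(\rho^*/\alpha)+\alpha=1$. Off the line $g=1$, using $h\ge g$,
\[
0\le\frac{\partial\pi_2}{\partial g}=\gamma'(g)(\rho^*-h)\le\gamma(g),\qquad\frac{\partial\pi_2}{\partial h}=1-\gamma(g).
\]

Consider an edge $e=(u,v)$. We have $g_u-g_v\le d(e)+y(e)$ and $h_u-h_v\le d(e)+y(e)/\mu$. Let $\gamma_e$ be the average of $\gamma(g)$ along the segment from $(g_v,h_v)$ to $(g_u,h_u)$, or its value if the segment is a point. Put
\[
y_1(e)=\gamma_e\,y(e),\qquad y_2(e)=\gamma_e\,y(e)+(1-\gamma_e)\,y(e)/\mu .
\]
The segment stays in the triangle. Integrating along it gives
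\begin{align*}
\pi_1(u)-\pi_1(v)&\le\gamma_e\,(d(e)+y(e))\le d(e)+y_1(e),\\
\pi_2(u)-\pi_2(v)&\le\gamma_e\,(d(e)+y(e))+(1-\gamma_e)(d(e)+y(e)/\mu)=d(e)+y_2(e).
\end{align*}
These bounds also hold if the segment lies in the line $g=1$, since both left sides are then zero.

Summing along a path shows that $T(P)+y_i(P)\ge1$ for every path from $S_i$ to $t$. Hence $o(S_i)\le\sum_ec(e)y_i(e)$ for $i=1,2$. But $(1-\mu)y_1+\mu y_2=y$, which contradicts (\ref{eq:contra}). \qed
\end{proof}

Lemmas \ref{lem:twolower} and \ref{lem:twoupper} together give the following.

\begin{theorem}\label{thm:two}
For two sources and one sink, the worst-case ratio is $\rho_2=\rho^*=1.4659\ldots$. It is approached by acyclic networks with unit capacities.
\end{theorem}

\section{Conclusion and Future Work}
We have determined how far plans built from virtually edge-disjoint paths can be taken in directed networks with one sink. With divisible shares in continuous time, the best such plan loses a worst-case factor of $1.4659\ldots$ for two sources and $2-\Theta(1/k)$ for $k$ sources. An extension of SSEP that guarantees a constant factor below $2$ for all $k$ must therefore let a corridor serve different routes at different times. The following questions remain open.
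\begin{itemize}
\item Find $\rho_3$, and decide whether $k(2-\rho_k)$ converges. We have not optimized the constant $50$.
\item Determine the worst-case ratio when all corridors are two-way, or when the network is planar. Our construction for $k$ sources uses one-way corridors that cross each other.
\item Find the worst-case ratio as a function of the number of nodes. Our networks have far more nodes than sources.
\item Determine how much is gained if the shares may be changed a bounded number of times during the evacuation.
\end{itemize}

\begin{thebibliography}{8}

\bibitem{fs}
Lisa Fleischer and Martin Skutella.
\newblock Quickest flows over time.
\newblock {\em SIAM Journal on Computing}, 36:1600--1630, 2007.

\bibitem{ff}
Lester~R. Ford and Delbert~R. Fulkerson.
\newblock Constructing maximal dynamic flows from static flows.
\newblock {\em Operations Research}, 6:419--433, 1958.

\bibitem{gs}
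Martin Gro{\ss} and Martin Skutella.
\newblock A tight bound on the speed-up through storage for quickest multi-commodity flows.
\newblock arXiv:1406.4799, 2014.

\bibitem{ht}
Bruce Hoppe and {\'E}va Tardos.
\newblock The quickest transshipment problem.
\newblock {\em Mathematics of Operations Research}, 25(1):36--62, 2000.

\bibitem{lu}
Qingsong Lu, Betsy George, and Shashi Shekhar.
\newblock Capacity constrained routing algorithms for evacuation planning: A summary of results.
\newblock In {\em Advances in Spatial and Temporal Databases}, pages 291--307. Springer, 2005.

\bibitem{min}
Manki Min and Bipin~C. Neupane.
\newblock An evacuation planner algorithm in flat time graphs.
\newblock In {\em Proceedings of the 5th International Conference on Ubiquitous Information Management and Communication}, article 99. ACM, 2011.

\bibitem{mmp}
Gopinath Mishra, Subhra Mazumdar, and Arindam Pal.
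\newblock Improved algorithms for the evacuation route planning problem.
\newblock arXiv:1605.00065, 2016.

\bibitem{skutella}
Martin Skutella.
\newblock An introduction to transshipments over time.
\newblock arXiv:2312.04991, 2023.

\end{thebibliography}

\end{document}
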